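# High-Precision Logistic Regression over Factorized Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A factorized join of size $s$ can represent a training dataset of $m\gg s$ tuples. Least squares regression over it takes time linear in $s$, but logistic regression has been considered out of reach of factorization. We show that it can be trained to additive error $2^{-b}$, deterministically and with no assumption on margins or conditioning, in time $\tilde O(s^{3/5}m^{2/5})$. The parameters range over a box whose radius is given in binary, and $\tilde O$ hides factors polynomial in $b$, the number of attributes, $\log s$, and the bit length of the input numbers. For queries with a path-shaped join tree over a database of size $N$, the time is $\tilde O(N+N^{2/3}m^{1/3})$. An $\ell_2$-regularized linear support vector machine with $K$ support vectors needs time $\tilde O(s+s^{1/3}K^{2/3})$.

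These algorithms aggregate over the tuples that satisfy one additive inequality. For every fixed join query without self-joins, we determine the least $\beta$ such that any such set of $K$ tuples has a factorization of size $N+N^{1-\beta}K^{\beta}$, up to logarithmic factors. It is always $0$, $1/2$, $2/3$, or $1$. The lower bounds are unconditional. They concern representation size and not running time.

## 1. INTRODUCTION

Training datasets are often joins of database tables, and a join can be far larger than its tables. Schleich, Olteanu, and Ciucanu [23] showed that least squares regression does not have to pay for this growth. It can work on the factorized join, so that its speedup follows the *compression ratio* $m/s$. They close by drawing a boundary: their method needs gradients that are expressible in a sum-product semiring, and this rules out logistic regression.

Later work crossed this boundary in two ways. One gives up precision and uses coresets or approximate counting [2, 8]. The cost then grows at least polynomially in the inverse error. This matters for model selection, where log-likelihoods are compared up to an additive constant, that is, up to relative error about $1/m$. The other way keeps exactness for piecewise polynomial losses, with running times given by worst-case width measures of the query [1]. Neither tells us whether a join that compresses well can always be learned from faster.

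Our main contribution is a positive answer for logistic regression. **On every factorized join, training to any precision is faster than one scan of the flat join by the $3/5$ power of the compression ratio**, up to the polynomial factors listed in the abstract.

The key observation is that the loss pays for its own computation. The logistic loss is smooth at unit scale, so partial tuples with nearly equal scores can be merged. Work accumulates only where the scores are widely spread on the wrong side of the decision boundary. Such tuples have large loss, and an optimizer never needs to evaluate a model whose total loss exceeds $O(m)$.

Our contributions are as follows.

- We train logistic regression to additive error $2^{-b}$ in time $\tilde O(s^{3/5}m^{2/5})$. The time is $\tilde O(s^{2/3}m^{1/3})$ for the *linear* factorizations that path-shaped join trees provide (Theorem 3.3).
- We train $\ell_2$-regularized linear support vector machines to the same precision, with a sublinear dependence on the number of support vectors (Theorem 3.4). We also compute exact gradients for any fixed ReLU architecture in time $\tilde O(s^{1/3}m^{2/3})$ (Theorem 3.5).
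- We give two algorithms for the part of a join that lies in a half-space. **H/FDB** materializes it as a factorization (Section 4). **H/FFT** aggregates over it without materialization (Section 5).
- We classify all join queries without self-joins by the factorization size of such selections (Theorem 6.1). The exponents of **H/FDB** are optimal for factorizations. **H/FFT** has a smaller exponent than any method that materializes one.

## 2. FACTORIZATIONS AND THRESHOLDS: A PRIMER

**EXAMPLE 2.1.** Take relations $R_i(Z,X_i)$ for $i=1,2,3$, with one $Z$-value and $X_i$-values $-n,\dots,n$. Their join has $\Theta(n^3)$ tuples. As the product of one value and three unions, it has size $O(n)$.

A classifier with score $X_1+X_2+X_3$ treats the tuples with $X_1+X_2+X_3\le0$ differently from the others. This selection destroys the product structure. Section 6 shows that each of its factorizations has size $\Omega(n^2)$. □

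A *factorization* $E$ over $d$ attributes is a rooted directed acyclic graph with three kinds of nodes.

- A *leaf* holds one value of one attribute.
- A *product* has two children with disjoint schemas.
- A *union* has one or more children with the same schema.

Each node $v$ represents a nonempty relation $[\![v]\!]$, whose elements we call the *tuples at* $v$. The size $s$ counts nodes and edges. The root represents the relation $[\![E]\!]$, which has $m\le s^d$ tuples. The empty relation has size zero.

A factorization is *deterministic* if the children of each union represent disjoint relations. Each tuple then has a unique *parse tree*, which follows one child of a union and both children of a product. We call $E$ *standard* if it is deterministic and no union is a child of a union. Its parse trees then have at most $4d$ nodes, and so $s\le 8dm$. We call $E$ *linear* if every product has a leaf child.

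The *maximal atoms* of a join query are the inclusion-maximal sets among the schemas of its relations. An *interval query* is one whose maximal atoms can be ordered so that those containing any given attribute are consecutive. In other words, they have a path-shaped join tree. Chain joins, joins on a single key, and all queries in the experiments of [23] are interval queries.

**PROPOSITION 2.2.** *Fix a join query $Q$. For a database of size $N$, the join result has a standard factorization of size $O(N^{fhtw(Q)})$, where $fhtw$ is the fractional hypertree width. It is computable in this time up to logarithmic factors [22]. For acyclic queries the size is $O(N)$. For interval queries the factorization can also be chosen linear.*

For the last claim, remove dangling tuples and keep one relation per maximal atom. Create a union for each atom and each value of the attributes it shares with its predecessor. Each matching tuple contributes the product of its new values and the matching union of the next atom.

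**Threshold selections.** Give each leaf an integer *weight* $w$ and an integer *annotation* $\varphi$. For a tuple $t$, let $w(t)$ be the sum of the weights and $\varphi(t)$ the product of the annotations in its parse tree. For an integer $\tau$, the *threshold selection* consists of the tuples with $w(t)\le\tau$. The *threshold aggregate* is the sum of $\varphi(t)$ over these tuples.

On a deterministic factorization of the selection, the aggregate takes one bottom-up pass. We measure a selection by

$$M_p=\sum_{t\in[\![E]\!],\;w(t)\le\tau}(\tau+1-w(t))^p,\qquad p\in\{0,1\}.$$

Thus $M_0$ is its cardinality. We call $M_1$ its *area*. In Example 2.1, $M_0=\Theta(n^3)$ and $M_1=\Theta(n^4)$.

All our algorithms are deterministic, and running times include the bit cost of arithmetic. The notation $\tilde O$ hides factors polynomial in $d$, $\log s$, the bit length of the input numbers, and the requested number $b$ of bits.

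## 3. LEARNING NON-POLYNOMIAL MODELS OVER FACTORIZED JOINS

The training dataset is given by a standard factorization $E$. One attribute is the label $y(t)\in\{-1,1\}$. Some $n<d$ further attributes form the feature vector $x(t)\in\mathbb Z^n$, with entries of absolute value at most $2^L$. An intercept is a constant feature. With $a(t)=y(t)x(t)$, the *margin* of $t$ under parameters $\theta$ is $z_t=\langle\theta,a(t)\rangle$.

We first make one copy of $E$ per label. In each copy we delete the leaves with the other label and all nodes that become empty. We then put both copies under a single root union. This preserves standardness and linearity, and the size remains $O(s)$. Every leaf now belongs to one label, so $z_t$ is a sum of leaf contributions.

The logistic objective is

$$J(\theta)=\sum_{t\in[\![E]\!]}\ell(z_t),\qquad \ell(z)=\ln(1+e^{-z}).$$

Our **first insight** is that $J$ reduces to threshold aggregates whose area is controlled by $J$ itself.

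**PROPOSITION 3.1.** *For rational $\theta$, the value $J(\theta)$ and all entries of $\nabla J(\theta)$ can be computed within $2^{-b}$ from $\tilde O(1)$ threshold aggregates over $E$, with $\tilde O(s)$ additional time. Each aggregate has area $\tilde O(m+J(\theta))$.*

Our **second insight** is that a threshold selection can be processed in time sublinear in its cardinality or area.

**THEOREM 3.2.** *Let $E$ be standard. Let $\nu=1$ if $E$ is linear and $\nu=2$ otherwise.*

1. *For $p\in\{0,1\}$, a deterministic factorization of a threshold selection can be computed in time*
$$\tilde O\big(s+s\,(M_p/s)^{\nu/(\nu+1+p)}\big).$$
*Its size satisfies the same bound, with a hidden factor that depends only on $d$.*
2. *A threshold aggregate can be computed in time $\tilde O(s+s^{3/5}M_1^{2/5})$.*

Sections 4 and 5 prove the two parts. To train a model, we must also keep the optimizer away from points where $J$ is huge. Since $\ell(2z)\le2\ell(z)$, we can approach any $\theta$ by repeated doubling and stop once the loss exceeds $3m$. The gradient at that point separates $\theta$ from the optimum.

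**THEOREM 3.3.** *Let $E$ be standard, let $\lambda\ge0$ be rational, and let $f(\theta)=J(\theta)+\lambda\|\theta\|_2^2$. A point of the box $[-2^L,2^L]^n$ at which $f$ is within $2^{-b}$ of its minimum over the box can be computed in time $\tilde O(s^{3/5}m^{2/5})$. If $E$ is linear, the time is $\tilde O(s^{2/3}m^{1/3})$.*

For a chain of three binary relations of size $N$, this is at most $\tilde O(N^{4/3})$, while the flat join can have $N^2$ tuples. For $k$ relations joined on one key it is at most $\tilde O(N^{(k+2)/3})$, against $N^k$ tuples.

The hinge loss is not smooth, so nearby scores cannot be merged. It does vanish on one side of a threshold, which lets us use the cardinality bound.

**THEOREM 3.4.** *Let $E$ be standard, let $\lambda>0$ be rational, and let $\theta^*$ minimize*
$$f(\theta)=\sum_t\max(0,1-z_t)+\lambda\|\theta\|_2^2$$
*over $\mathbb R^n$. Let $K$ be the number of support vectors, that is, of tuples with margin at most $1$ under $\theta^*$. A point $\theta$ with $f(\theta)\le f(\theta^*)+2^{-b}$ can be computed in time $\tilde O(s+s^{1/3}K^{2/3})$, without knowing $K$. If $E$ is linear, the time is $\tilde O(s+\sqrt{sK})$.*

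The decomposition behind Theorem 3.2 also handles several inequalities at once.

**THEOREM 3.5.** *Consider a feed-forward ReLU network with a fixed number $h$ of hidden neurons, one linear output, and squared loss. Given rational parameters and a standard factorization, the total loss and its backpropagation gradient can be computed exactly in time $\tilde O(s^{1/3}m^{2/3})$. The degree of the hidden polynomial depends on $h$.*

Appendix A proves Proposition 3.1 and Theorems 3.3 to 3.5.

## 4. H/FDB: THRESHOLD SELECTIONS AS MATERIALIZED FACTORIZATIONS

At each node we tabulate the tuples of smallest weight. A selected tuple that is not covered by these tables has a heavy part. Replacing this part by lighter ones yields many other selected tuples, and we charge the work to them.

### 4.1 Splitting Tuples at Cut-offs

Fix $p\in\{0,1\}$ and an integer $\alpha\ge1$. For a node $v$, let $\mu(v)$ be the least weight of a tuple at $v$, and let

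$$\Phi_v(x)=\sum_{t\in[\![v]\!],\;w(t)\le x}(x+1-w(t))^p .$$

The *cut-off* $\kappa(v)$ is the least integer $x$ with $\Phi_v(x)>\alpha$, or $\infty$ if there is none. A tuple at $v$ is *light* if its weight is below $\kappa(v)$, and *heavy* otherwise. The tuple at a leaf is light.

The *parts* of a tuple at $v$ are its subtuples at the children of $v$ in its parse tree. A heavy tuple whose parts are all light is *critical*.

**LEMMA 4.1.** *A tuple with a heavy part is heavy. The light tuples at a node have at most $r$ distinct weights, where $r=\alpha$ for $p=0$ and $r=\sqrt{2\alpha}$ for $p=1$.*

*Proof.* If $u$ is a child of a union $v$, then $\Phi_v\ge\Phi_u$. If $v=u\times u'$, then $\Phi_v(x+\mu(u'))\ge\Phi_u(x)$, and symmetrically. Hence $\kappa(v)\le\bar\kappa(v)$, where

$$\bar\kappa(v)=\begin{cases}\min_u\kappa(u)&\text{for a union with children }u,\\ \min\{\kappa(u)+\mu(u'),\ \mu(u)+\kappa(u')\}&\text{for }v=u\times u'.\end{cases}\tag{1}$$

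A tuple with a heavy part has weight at least $\bar\kappa(v)$, so it is heavy. Finally, $j$ distinct light weights contribute at least $1^p+\dots+j^p$ to $\Phi_v$ below the cut-off, where $\Phi_v\le\alpha$. □

The following procedure locates the critical parts. Its argument $c$, the *context*, assigns values to the attributes outside the schema of $v$. We call it on the root and the empty context if $\kappa(\mathrm{root})\le\tau$.

```
visit(v, c)
  record (v, c)
  if v is a union:
    for each child u with w(c) + κ(u) ≤ τ:
      visit(u, c)
  if v = u × u':
    for each tuple t' at u' with w(c) + w(t') + κ(u) ≤ τ:
      visit(u, c × t')
    for each light tuple t at u with w(c) + w(t) + κ(u') ≤ τ:
      visit(u', c × t)
```

**LEMMA 4.2.** *The records have the following properties.*

1. *The selected tuples that are heavy at the root are exactly the tuples $c\times t$ such that $(v,c)$ is recorded, $t$ is critical at $v$, and $w(c)+w(t)\le\tau$. Each arises once.*
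2. *$\sum_{(v,c)}\Phi_v(\tau-w(c))\le4dM_p$. In particular, there are at most $4dM_p/\alpha$ records.*
3. *Given the cut-offs, and after $\tilde O(s)$ preprocessing, the procedure takes time $\tilde O(1)$ per record.*

*Proof.* (1) We show by induction on $v$ that a call $(v,c)$ and its descendants produce exactly the selected tuples $c\times t$ with $t$ heavy at $v$, each once.

At a union, a heavy tuple is either critical or heavy at the unique child that contains it. At $u\times u'$, it is either critical, or heavy at $u$, or light at $u$ and heavy at $u'$. These cases are disjoint, and by Lemma 4.1 they contain only heavy tuples. The record covers the critical case and the recursive calls cover the others. A guard suppresses a call only if no heavy tuple could meet the threshold.

(2) A record determines a parse tree with a hole at $v$. This tree determines the sequence of calls, so distinct records give distinct trees. The term $\Phi_v(\tau-w(c))$ is the contribution to $M_p$ of all tuples obtained by filling the hole. A tuple has one parse tree, with at most $4d$ nodes, so it is obtained from at most $4d$ records. The guards ensure $\tau-w(c)\ge\kappa(v)$, so each term exceeds $\alpha$.

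(3) Sort the children of each union once by $\kappa$ and once by $\mu$. The first order implements the loop at a union. Both loops at a product list the tuples at some node with weight at most some bound $x$.

To list these at a union, scan the children with $\mu\le x$. At $u\times u'$, list the tuples $t$ at $u$ with $w(t)\le x-\mu(u')$. For each of them, list the tuples at $u'$ with weight at most $x-w(t)$. Every listing that is started is nonempty, so consecutive outputs are $O(d)$ steps apart. Each output yields a new record. □

### 4.2 Building the Factorization

**Bottom-up pass.** For each node $v$ and light weight $a$, we build a node $\langle v,a\rangle$ that represents the tuples of weight $a$ at $v$, and we store their number. For a leaf this is the leaf itself. For an inner node we first form its *pieces*.

- A union has the piece $\langle u,a\rangle$, of weight $a$, for each child $u$ and each light weight $a$ of $u$.
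- A product $u\times u'$ has the piece $\langle u,a\rangle\times\langle u',a'\rangle$, of weight $a+a'$, for each pair of light weights.

The pieces partition the tuples at $v$ whose parts are all light. These include all tuples of weight below $\bar\kappa(v)$. We can therefore evaluate $\Phi_v(x)$ for $x<\bar\kappa(v)$. By (1), $\kappa(v)$ is the least such $x$ with $\Phi_v(x)>\alpha$, or $\bar\kappa(v)$ if there is none. We find it by binary search.

For $a<\kappa(v)$, the node $\langle v,a\rangle$ is the union of the pieces of weight $a$. The remaining pieces partition the critical tuples. We sort them by weight and represent all prefixes of this list by a chain of binary unions.

There are at most $r$ pieces per union edge and $r^2$ per product. A product with a leaf child has at most $r$. The pass thus creates $O(sr^\nu)$ nodes and edges in time $\tilde O(sr^\nu)$.

**Top-down pass.** For each record $(v,c)$, take the prefix of critical pieces of weight at most $\tau-w(c)$. If it is nonempty, multiply it by the values in $c$. The output is the union of these products and of the nodes $\langle\mathrm{root},a\rangle$ with $a\le\tau$. By Lemma 4.2(1), it is a deterministic factorization of the selection. Each record adds $O(d)$ to its size.

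**Choice of $\alpha$.** We try $\alpha=1,2,4,\dots$ and abandon an attempt once it has more than $sr^\nu$ records. Since $r\ge\alpha^{1/(1+p)}$, Lemma 4.2(2) guarantees success as soon as

$$\alpha^{1+\nu/(1+p)}\ge 4dM_p/s .$$

The successful attempt therefore has $r^\nu=O\big(1+(dM_p/s)^{\nu/(\nu+1+p)}\big)$. Its output has size $O(dsr^\nu)$, and the total time is $\tilde O(sr^\nu)$. This proves Theorem 3.2(1).

## 5. H/FFT: MIXING SELECTION AND AGGREGATION

The expensive step of **H/FDB** pairs all light weights at a product. If only an aggregate is needed, there is an alternative. Weights that lie close together can be combined by fast convolution. Weights that lie far apart create enough area to pay for their pairs.

An *annotated list* is a sorted list of integer weights, possibly with repetitions, each with an integer annotation. Given two or three lists, a *combination* picks one entry from each. Its weight is the sum of their weights, and its annotation is the product of their annotations. For a threshold $\tau$, the area $A$ of the lists is the sum of $\tau+1-w$ over all combinations of weight $w\le\tau$.

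**LEMMA 5.1.** *Consider annotated lists of total length $l$ and area $A$.*

1. *For two lists, we can compute the total annotation of every weight $w\le\tau$, as a sparse table, in time $\tilde O(l+A^{1/2})$.*
2. *For three lists, we can compute the total annotation of all combinations of weight at most $\tau$ in time $\tilde O(l+A^{2/5})$.*

*Here $\tilde O$ also hides factors polynomial in $\log l$.*

*Proof.* Number the positions of each list from $1$ and cut it into the blocks $[2^i,2^{i+1})$. There are polylogarithmically many ways to choose one block per list, and we treat each choice separately.

Let $V$ be the product of the numbers $2^i$ of the chosen blocks. Let $B$ be $\tau$ minus the sum of their first weights. If $B<0$, the choice contributes nothing. Otherwise, consider the $V$ combinations that use in each list a position at most $2^i$. Each has weight at most $\tau-B$, so

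$$V\,(B+1)\le A.\tag{2}$$

We use the cheaper of two methods.

*Convolution.* An entry that exceeds the first weight of its block by more than $B$ is irrelevant. Each block thus becomes an integer polynomial of degree at most $B$. We multiply these exactly in time $\tilde O(l+B)$ [24].

*Enumeration.* For two lists, we enumerate the at most $V$ pairs. For three lists, we enumerate the at most $V^{2/3}$ pairs from the two smallest blocks. We complete each pair by binary search in the prefix sums of the third block.

By (2), $\min(B+1,V)\le A^{1/2}$, and

$$\min(B+1,\,V^{2/3})\le(B+1)^{2/5}\,(V^{2/3})^{3/5}\le A^{2/5}.\qquad\square$$

**H/FFT** uses the cut-offs of Section 4.1 with $p=1$.

**Bottom-up pass.** Each node keeps a sorted table of its at most $\sqrt{2\alpha}$ light weights. An entry stores the number of tuples of that weight and their total annotation.

At a union we merge the tables of the children and find $\kappa(v)$ as before. This takes time $\tilde O(\sqrt\alpha)$ per edge.

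At $v=u\times u'$ and for $x<\bar\kappa(v)$, we evaluate $\Phi_v(x)$ in time $\tilde O(\sqrt\alpha)$. For each entry of $u$, we look up prefix sums of counts and of count-weight products in the table of $u'$. Binary search then gives $\kappa(v)$.

We obtain the table of $v$ by applying Lemma 5.1(1) to the tables of $u$ and $u'$ with threshold $\kappa(v)-1$, once for counts and once for annotations. The area is at most $\Phi_v(\kappa(v)-1)\le\alpha$. The whole pass takes time $\tilde O(s\sqrt\alpha)$.

**Top-down pass.** We run `visit` and store $w(c)$ and $\varphi(c)$ for each record. We double $\alpha$, abandoning attempts as before, until there are at most $s\sqrt\alpha$ records. By Lemma 4.2(2), this happens once $\alpha^{3/2}\ge4dM_1/s$. The two passes therefore cost $\tilde O(s+s^{2/3}M_1^{1/3})$.

**Aggregation.** The selected tuples that are light at the root are read from its table. By Lemma 4.2(1), it remains to sum $\varphi(c)\varphi(t)$ over all records $(v,c)$ and critical tuples $t$ at $v$ with $w(c)+w(t)\le\tau$.

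At a union, we sort the entries of the children's tables that have weight at least $\kappa(v)$. Each record then needs one prefix sum.

At $v=u\times u'$, we apply Lemma 5.1(2) to the table of $u$, the table of $u'$, and the contexts recorded at $v$. The result covers the critical tuples and also the light tuples at $v$. Every light tuple qualifies with every recorded context, because $w(c)+\kappa(v)\le\tau$. We therefore subtract the total annotation of the light tuples times that of the contexts.

The area of these three lists is at most $A_v=\sum_c\Phi_v(\tau-w(c))$, where $c$ ranges over the contexts at $v$. Lemma 4.2(2) and Hölder's inequality give

$$\sum_v A_v^{2/5}\le s^{3/5}\Big(\sum_vA_v\Big)^{2/5}\le s^{3/5}(4dM_1)^{2/5}.$$

The lists have total length $O(s\sqrt\alpha)$. Since $s^{2/3}M_1^{1/3}\le s+s^{3/5}M_1^{2/5}$, this proves Theorem 3.2(2).

## 6. THE LIMITS OF FACTORIZED SELECTIONS

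Fix a join query $Q$ without repeated relation symbols. Let $\beta_p(Q)$ be the least $\beta\in[0,1]$ with the following property. For every database of size $N$, all integer weights on attribute values, and every threshold, the selection from the join has a factorization of size

$$O\big((N+N^{1-\beta}M_p^{\,\beta})\,\mathrm{polylog}\,N\big).$$

Any factorization is allowed here, including nondeterministic ones.

The *primal graph* of $Q$ connects two attributes if they occur in a common relation. An *asteroidal triple* consists of three pairwise nonadjacent attributes such that any two are connected by a path that avoids the third and its neighbors. For instance, $X,Y,Z$ form one in $F(A,B,C)\bowtie R(A,X)\bowtie S(B,Y)\bowtie T(C,Z)$.

**THEOREM 6.1.** *The exponents of every join query without self-joins are as follows.*

| Query | $\beta_0$ (cardinality) | $\beta_1$ (area) |
|---|---|---|
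| at most two maximal atoms | $0$ | $0$ |
| acyclic, at least three maximal atoms, no asteroidal triple | $1/2$ | $1/3$ |
| acyclic, with an asteroidal triple | $2/3$ | $1/2$ |
| cyclic | $1$ | $1$ |

The proof is in Appendix A. **H/FDB** attains the two middle rows. In the third row, **H/FFT** has area exponent $2/5<1/2$. On the hard instances it thus computes threshold aggregates in time polynomially smaller than the size of any factorization of the tuples being aggregated.

## 7. RELATED WORK

**Learning over joins.** Our starting point is the factorized least squares learner of Schleich et al. [23]. Jayaram et al. [18] accelerate high-precision least squares on two-table joins by sketching. Kumar et al. [20] treat generalized linear models over key-foreign key joins and still process every joined tuple. Abo Khamis et al. [2] approximate support vector machines on stable instances, and Chen et al. [8] build approximate coresets.

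**Additive inequalities.** The closest work is FAQ-AI [1]. It reduces piecewise polynomial losses to aggregates with inequalities and evaluates these across two adjacent bags of a decomposition. Its bounds are $\tilde O(N^{3/2})$ for a chain of three relations and $\tilde O(N^{\lceil k/2\rceil})$ for $k$ relations joined on one key.

For logistic regression we obtain the exponents $4/3$ and $(k+2)/3$ on these queries, and less whenever the join is smaller than its worst case. Our bound for the hinge loss is incomparable with theirs. It gains on instances with few support vectors, but loses a factor $\sqrt N$ in the worst case for even $k$. Theorem 3.5 uses their range searching step.

Carmeli et al. [7] show, under hardness hypotheses, that selection by sum over a join without self-joins takes quasilinear time exactly when there are at most two maximal atoms. Tziavelis et al. [25] extend this to partial sums. Theorem 6.1 divides the remaining queries into three classes, unconditionally but for representation size. Ranked enumeration lists the $K$ lightest tuples of an acyclic join in time $\tilde O(N+K)$ [26]. Inequalities between adjacent relations are factorized in [27], and size bounds for several classes of factorizations of plain joins appear in [28].

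**Techniques.** Splitting a tuple into a context and a tabulated part is a form of meet in the middle [16]. Blocks of doubling rank are familiar from selection in $X+Y$ [10], and Bringmann and Nakos [6] compute a prefix of a convolution by covering it with rectangles. Local expansions on a grid come from fast summation methods [14]. Polynomial statistics for logistic regression are used in [17], with guarantees for bounded margins.

Our lower bounds combine the envelope argument of Jerrum and Snir [19] with the thin sets of Gashkov and Sergeev [11]. The hard instances are embedded into queries in the manner of [9]. The random instance for cyclic queries follows an idea of Berkholz and Vinall-Smeeth [5].

## 8. CONCLUSIONS AND FUTURE WORK

Factorization speeds up high-precision learning well beyond polynomial losses. Up to the factors hidden in $\tilde O$, a compression ratio $C$ yields a speedup of $C^{3/5}$ for logistic regression and at least $C^{1/3}$ for support vector machines and for gradients of fixed ReLU networks.

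We do not claim that these running times are optimal. The bottleneck in Lemma 5.1 is a counting form of 3SUM, and the subquadratic 3SUM algorithm of Alman and Vassilevska Williams [3] suggests that further savings are possible. We have also not optimized the polynomial factors in $d$ and $b$, which would be the first step towards an implementation.

## APPENDIX

### A. PROOFS

**Proof of Proposition 3.1.** Let $\zeta$ be the contribution of a leaf to the margin. Give the leaf the weight $w=\lfloor d\zeta\rfloor$ and the remainder $\delta=\zeta-w/d$. Summing over the $d$ leaves of a tuple gives

$$z_t=w(t)/d+\delta(t),\qquad 0\le\delta(t)<1.$$

Put $P=b+L+\lceil\log_2m\rceil+2$ and $D=P+1$. We approximate $\ell(z_t)$ and $\ell'(z_t)$ within $2^{2-P}$, in three ranges.

- If $w(t)>dP$, then $z_t>P$. We replace both by $0$, with error at most $e^{-P}$.
- If $w(t)\le-d(P+1)$, then $z_t<-P$. Since $\ell(z)=-z+\ell(-z)$, we replace them by $-z_t$ and $-1$, with error at most $e^{-P}$.
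- For each remaining value $k$ of $w(t)$, we use a Taylor expansion at $k/d$, as follows.

On the strip $|\mathrm{Im}\,z|\le2$ we have $|1+e^z|\ge\sin2>1/2$. So $\ell'(z)=-1/(1+e^z)$ is analytic there, with modulus at most $2$. By Cauchy's estimate, its $j$-th Taylor coefficient at a real point has modulus at most $2^{1-j}$. Truncation after degree $P$ causes error at most $2^{1-P}$ for $0\le\delta\le1$. Integration gives a polynomial of degree $D$ for $\ell$ with the same error. We compute the coefficients to enough bits to keep both errors below $2^{2-P}$, which takes polynomial time.

The total error in $J$, and in each entry of $\nabla J=\sum_t\ell'(z_t)a(t)$, is at most $m2^L2^{2-P}\le2^{-b}$.

The approximations are linear combinations of the sums

$$\sum_{w(t)\le\tau}\delta(t)^j\quad\text{and}\quad\sum_{w(t)\le\tau}\delta(t)^j\,a_i(t),\qquad j\le D,\quad -d(P+1)\le\tau\le dP.$$

Indeed, a single value of $w(t)$ is the difference of two thresholds. In the second range we use $\sum z_t=\langle\theta,\sum a(t)\rangle$.

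To obtain these sums, let $q$ be a common denominator of the remainders. Annotate each leaf with the integer polynomial $\sum_{j\le D}(D!/j!)(q\delta X)^j$. Up to degree $D$, the product over a tuple agrees with $(D!)^d\exp(q\delta(t)X)$. We compute the threshold aggregate for $X=0,\dots,dD$ and interpolate, which yields the first family of sums. For the second, we also multiply the annotation of each leaf of feature $i$ by its value and its label.

This uses $\tilde O(1)$ aggregates. For $\tau\le dP$, the inequality $-z\le\ell(z)$ gives

$$\tau+1-w(t)\le d\,(P+2-z_t)\le d\,(P+2+\ell(z_t)).$$

Hence each aggregate has area at most $d\big((P+2)m+J(\theta)\big)$. □

**Cutting planes.** We use the central-cut ellipsoid method [15, Theorem 3.2.1] in the following form. On a box of radius $R$ in $\mathbb R^n$, it makes $\mathrm{poly}(n,\log R,\log(1/\varepsilon))$ queries of polynomial bit length, in oracle-polynomial time. Suppose every query $\theta$ is answered by some $g\ne0$ with $\langle g,\theta'-\theta\rangle\le0$ for all $\theta'$ in a closed convex subset $G$ of the box. Then $\mathrm{vol}(G)\le\varepsilon$.

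Let $f$ be convex and $2^c$-Lipschitz in the maximum norm on the box, with minimum $f^*$ there. Let $0<\eta\le1$, and let $G$ be the set of points of the box with $f\le f^*+\eta/2$. Call a point of the box *good* if $f\le f^*+3\eta/4$ there.

The set $G$ contains a cube of side $\min(R,\eta2^{-c-1})$. We choose $\varepsilon$ below the volume of this cube, and answer queries outside the box by a facet of the box. This gives:

(∗) *If every query in the box that is not good is answered by some $g$ with $\langle g,\theta'-\theta\rangle<0$ for all $\theta'\in G$, then some query is good.*

An answer $g=0$ can thus occur only at a good query, and it ends the run.

**Proof of Theorem 3.3.** Let $\eta=2^{-b}$. The Lipschitz constant of $f$ on the box has $\tilde O(1)$ bits. We evaluate $J$ and $\nabla J$ by Proposition 3.1. We choose the precision so that values are accurate within $\eta/8$, and so are inner products of the gradient with differences of points of the box.

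For a query $\theta$ in the box, put $\theta_j=2^{-j}\theta$. Choose $j_0=\tilde O(1)$ so that all margins at $\theta_{j_0}$ lie in $[-1,1]$. Then $J(\theta_{j_0})\le2m$. Evaluate at $\theta_{j_0},\theta_{j_0-1},\dots,\theta_0$, and stop as soon as an estimate of $J$ exceeds $3m$.

Since $1+e^{-2z}\le(1+e^{-z})^2$, we have $J(\theta_{j-1})\le2J(\theta_j)$. Every evaluated point therefore has $J\le8m$. We answer the query with the approximate gradient $g$ of $f$ at the last evaluated point.

*Case 1: no estimate exceeds $3m$.* The last point is $\theta$, and we keep it as a candidate together with the estimate of $f(\theta)$. If $\theta$ is not good, convexity gives, for all $\theta'\in G$,

$$\langle g,\theta'-\theta\rangle\le f(\theta')-f(\theta)+\eta/8<0.$$

*Case 2: the estimate at $\theta_j$ exceeds $3m$.* Then $f(\theta_j)>3m-\eta/8$. Every $\theta'\in G\cup\{0\}$ has $f(\theta')\le m\ln2+\eta/2$, so $\langle g,\theta'-\theta_j\rangle<0$. Taking $\theta'=0$ shows that $\langle g,\theta_j\rangle>0$. For all $\theta'\in G$ we obtain

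$$\langle g,\theta\rangle=2^j\langle g,\theta_j\rangle\ge\langle g,\theta_j\rangle>\langle g,\theta'\rangle.$$

Moreover, $f(\theta_j)>f(0)$ and convexity imply $f(\theta)\ge f(\theta_j)$, so $\theta$ is not good.

By (∗), some candidate is good. The candidate with the least estimate then has $f\le f^*+\eta$.

In total we compute $\tilde O(1)$ threshold aggregates of area $\tilde O(m)$. Theorem 3.2(2) gives the general bound. Theorem 3.2(1) with $\nu=p=1$ gives the bound for linear factorizations. The additive term $s$ is absorbed because $s\le8dm$. □

**Proof of Theorem 3.4.** For an integer $k\ge1$, define the convex function

$$f_k(\theta)=\lambda\|\theta\|_2^2+\max_{S\subseteq[\![E]\!],\,|S|\le k}\ \sum_{t\in S}(1-z_t)\ \le\ f(\theta).$$

Let $T(k)=s+s(k/s)^{\nu/(\nu+1)}$. We first compute an exact value and subgradient of $f_k$ in time $\tilde O(T(k))$.

Let $q$ be a common denominator of the entries of $\theta$. Number the leaves and the attributes from $0$. If leaf $i$ belongs to attribute $j$ and contributes $\zeta$ to the margin, give it the weight $s^dq\zeta+is^j$. Distinct tuples then have distinct weights, and the order of weights refines that of margins. Also, $z_t<1$ holds exactly when $w(t)\le qs^d-1$.

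By binary search, find the largest $\tau\le qs^d-1$ that selects at most $k$ tuples. Each test runs **H/FDB** with $p=0$, under the time limit that Theorem 3.2 guarantees for $M_0\le k$. A timeout shows that $M_0>k$. Otherwise we count the tuples in the output. The final selection is a maximizing set $S$, and one pass over it gives $|S|$ and $\sum_{t\in S}a(t)$. These determine the value and a subgradient.

Since $\lambda\|\theta^*\|_2^2\le f(0)=m$, the point $\theta^*$ lies in a box whose radius has $\tilde O(1)$ bits. Put $\eta=2^{-b}$, and choose a positive $\eta'\le\eta/2$ with $\tilde O(1)$ bits such that

$$2^L\sqrt{n\eta'/\lambda}\le\eta/(2m).$$

For $k=1,2,4,\dots$, use (∗) to find a point $\hat\theta$ that minimizes $f_k$ over the box within $\eta'$. Accept it if $f_{k+1}(\hat\theta)-f_k(\hat\theta)\le\eta/(2m)$. This difference is the $(k+1)$-st largest hinge term, or zero if there is none. An accepted point therefore satisfies

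$$f(\hat\theta)\le f_k(\hat\theta)+\eta/2\le f_k(\theta^*)+\eta\le f(\theta^*)+\eta.$$

Now let $k\ge K$. Near $\theta^*$ at most $K$ hinge terms are nonzero, so $f_k=f$ there and $\theta^*$ minimizes $f_k$. Strong convexity gives $\lambda\|\hat\theta-\theta^*\|_2^2\le\eta'$. Each margin thus differs by at most $\eta/(2m)$ between $\hat\theta$ and $\theta^*$, so $\hat\theta$ is accepted. The total time is $\tilde O(T(K+1))$. □

**Proof of Theorem 3.5.** Apply Section 4.1 with all weights zero, $\tau=0$, $p=0$, and $\alpha=\lceil(m/s)^{1/3}\rceil$. The tuples at a node are all light if there are at most $\alpha$ of them, and all heavy otherwise. If $m\le\alpha$, we simply list the dataset.

Otherwise, Lemma 4.2 partitions the dataset into products $C_v\times T_v$, where $C_v$ holds the recorded contexts and $T_v$ the critical tuples at $v$. We write out all these lists. Their total length is $O(s\alpha^2+dm/\alpha)=\tilde O(s^{1/3}m^{2/3})$.

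Fix one of the $2^h$ activation patterns. By induction over the layers, a tuple has this pattern exactly when it satisfies $h$ affine inequalities. On such tuples, the loss and each gradient entry are polynomials of degree at most two in the attributes.

On $C_v\times T_v$, each inequality compares a function of the context with a function of the critical tuple. Each monomial is a product of two such functions. The required sums are therefore weighted dominance sums in $h$ dimensions. Range trees compute them in $O(l\log^hl)$ arithmetic operations for lists of total length $l$; see [1, Lemma 3.1]. □

**Proof of Theorem 6.1.** We use three known facts.

- A query is acyclic if and only if its primal graph is chordal and every clique lies in the schema of some relation [4]. Its maximal atoms are then the maximal cliques.
- A chordal graph without an asteroidal triple is an interval graph [21]. Its maximal cliques can then be ordered so that those containing any given vertex are consecutive [12].
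- A graph with no induced path or cycle on four vertices has an independent set as large as its number of maximal cliques [13].

*Upper bounds.* Suppose there are at most two maximal atoms. After semijoin reduction, the join is one relation or the join of two. In the latter case, group the second relation by the shared attributes, sort each group by weight, and build its prefix unions. Multiply each tuple of the first relation by the appropriate prefix. The size is $O(N)$.

Queries in the second row are interval queries. The second and third rows thus follow from Proposition 2.2 and Theorem 3.2(1). For the last row, list the $M_0\le M_p$ selected tuples.

*Tools for the lower bounds.* Two operations do not increase the size of a factorization.

- *Keeping the tuples of maximum weight.* At every union, retain only the children that attain its maximum weight.
- *Projection.* Delete the nodes that have none of the retained attributes. Turn each product that loses a child into a unary union.

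Call a relation $T$ *$\rho$-thin*, for $\rho\ge1$, if $A\times B\subseteq T$ implies $\min(|A|,|B|)\le\rho$ whenever $A$ and $B$ have complementary nonempty schemas. We claim that every factorization of such a relation has size at least $|T|/\rho^3$.

This is clear if $|T|\le\rho$. Otherwise call a node *large* if it represents more than $\rho$ tuples. The root is large and no leaf is. For each tuple of $T$, choose a parse tree and a lowest large node $v$ in it.

The restriction $c$ of the tuple to the attributes outside $v$ satisfies $\{c\}\times[\![v]\!]\subseteq T$. By thinness, there are at most $\rho$ such restrictions for a given $v$. The children of $v$ in the parse tree are not large. So the restriction to the schema of $v$ has at most $\rho^2$ possibilities if $v$ is a product, and at most $\rho$ per edge if $v$ is a union. The claim follows.

In each construction below we specify a relation over the attributes of $Q$, and the database consists of its projections onto the relation schemas. Attributes that are not mentioned are constant, weights that are not mentioned are zero, and $\tau=0$. A tuple of weight zero is *tight*. By the two operations, it suffices to find a large thin projection of the tight tuples.

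*Second row.* The primal graph is chordal and has at least three maximal cliques. So it has three pairwise nonadjacent attributes or an induced path on four attributes.

In the first case, let the three attributes range independently over $\{-n,\dots,n\}$, with weights equal to their values. Then $N=O(n)$ and $M_p=O(n^{3+p})$. There are at least $n^2$ tight triples. Any two entries of a tight triple determine the third, so they form a $1$-thin relation. This forces $2\le(1-\beta)+(3+p)\beta$, that is, $\beta\ge1/(2+p)$.

In the second case, let the path be $X_1X_2X_3X_4$ and let $n$ be prime. The attribute $X_2$ is a point of $\mathbb F_n^2$, and $X_3$ is a non-vertical line through it. For $i,j\in\{1,\dots,n\}$, let $X_1=(X_2,i)$ with weight $i$, and let $X_4=(X_3,j)$ with weight $-j$.

Each edge of the path lies in some schema, so the join of the projections is the specified relation. Each schema meets the path in at most an edge, so $N=O(n^3)$. Also $M_p=O(n^{5+p})$.

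The tight tuples project to $n^4$ pairs on $(X_1,X_4)$. These form a $1$-thin relation, because two distinct points lie on at most one line. Hence $4\le3(1-\beta)+(5+p)\beta$, and again $\beta\ge1/(2+p)$.

*Third row.* Let $X_1,X_2,X_3$ be an asteroidal triple. For each $j$, let $P_j$ be a path between the other two that avoids $X_j$ and its neighbors. Take parameters $g_j\in\{1,\dots,n\}$ and $i_j\in\{-n,\dots,n\}$ for $j=1,2,3$.

Every attribute on $P_j$ carries $g_j$. The attribute $X_j$ also carries $i_j$, which is its weight. The value of an attribute is the list of the parameters it carries. Consecutive attributes on $P_j$ share a schema, so the join enforces agreement on $g_j$. It therefore equals the specified relation.

A schema that contains $X_j$ sees neither $g_j$ nor the other two parameters $i_{j'}$. A schema that contains no member of the triple sees at most $g_1,g_2,g_3$. Hence $N=O(n^3)$, while $M_p=O(n^{6+p})$.

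The tight tuples project to at least $n^5$ triples on $(X_1,X_2,X_3)$. Any two entries reveal $g_1,g_2,g_3$ and two of the $i_j$, and so determine the third entry. The projection is thus $1$-thin. Hence $5\le3(1-\beta)+(6+p)\beta$, that is, $\beta\ge2/(3+p)$.

*Last row.* Fix $k\ge3$ and write $[n]=\{1,\dots,n\}$. Choose independent uniformly random sets $S_1,\dots,S_k\subseteq[n]^{k-1}$. Let $T$ consist of the tuples of $[n]^k$ whose projection omitting coordinate $l$ lies in $S_l$ for every $l$. Since $\mathbb E|T|=n^k/2^k$ and $|T|\le n^k$, we have $|T|\ge n^k/2^{k+1}$ with probability at least $2^{-k-1}$.

Put $r=\lceil2k\log_2n\rceil$, and suppose $A\times B\subseteq T$ with $|A|,|B|>r^k$. Then $A$ has $r$ tuples with distinct values in some coordinate $i$, and $B$ has $r$ tuples with distinct values in some coordinate $j$. For $l\notin\{i,j\}$, their products project to $r^2$ distinct elements of $S_l$.

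By a union bound, such a configuration exists with probability at most $k2^kn^{kr}2^{-r^2}=o(1)$. For large $n$, some choice of the sets therefore makes $T$ both $r^k$-thin and of size $\Omega(n^k)$.

It remains to realize $T$ in a cyclic query. There are two cases.

- Some clique of the primal graph lies in no schema. Take a minimal such clique. It has $k\ge3$ attributes, to which we assign the coordinates of $T$. Each of its subsets of size $k-1$ lies in a schema, so the join checks all the sets $S_l$.
- The primal graph has a chordless cycle of length at least four. Take $k=3$, cut the cycle into three nonempty arcs, and give all attributes on arc $l$ the coordinate $l$. Each schema meets the cycle in at most an edge. Edges within an arc enforce equality, and the three edges between arcs check $S_1,S_2,S_3$.

In both cases $N=O(n^{k-1})$, the join projects onto $T$, and $M_p=|T|\le n^k$. Every factorization has size $\Omega(n^k/\mathrm{polylog}\,n)$, which rules out every $\beta<1$. □
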